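# NONPARAMETRIC INFERENCE IN MULTIVARIATE MIXTURES WITH RANDOM EFFECTS IN UNKNOWN EXPONENTIAL FAMILIES

Claude

*Autonomous unpublished manuscript*

Consider $k$ test results on subjects drawn from an unknown number of latent classes, without training data. Within a class the results are dependent, because they share an unobserved random effect. We assume that this effect is the natural parameter of an exponential family for each test. The carrier densities, the sufficient statistics and the distribution of the effect are all unknown, and all may vary with the class.

Suppose that $k\ge3$, that the effects and statistics are continuously distributed, and that on each pair of tests the statistics of different classes are nowhere affinely related. We prove that the number of classes, their proportions and their distributions are then identifiable. So are the effect distributions and the conditional distributions of the tests, up to an affine change of the effect. No smoothness is needed, and the effects may be vectors of any fixed dimension. Two tests do not suffice.

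For a known number of classes with scalar effects and smooth densities on a cube, under compactness and nondegeneracy conditions, we construct root-$n$ consistent estimators of the proportions and the class distribution functions.

*Key words and phrases.* Conditional dependence, frailty, identification, latent class, random effect, root-$n$ consistency, web geometry.

## 1. Introduction and summary

When no gold standard is available, the distributions of diagnostic test results among healthy and diseased subjects must be recovered from their mixture. Hall and Zhou (2003) showed that this can be done nonparametrically, at the root-$n$ rate, from three tests that are independent within each class and satisfy an irreducibility condition.

Independence is the weak point in applications. Subjects in the same class differ in severity, and severity affects all the tests. The usual response, following Qu, Tan and Kutner (1996), is to give class $r$ the density

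$$f_r(x)=\int\prod_{j=1}^k f_{jr}(x_j\mid\lambda)\,\phi_r(d\lambda),\tag{1.1}$$

where $\phi_r$ is the distribution of a random effect. Parametric choices of the ingredients can drive the conclusions; see Albert and Dodd (2004).

Hall and Zhou showed that $f_{jr}(\cdot\mid\cdot)$ need not be identifiable, however many tests there are. In their example it is a weighted arithmetic mean of two densities. They left open how a mixture with random effects in both classes might be identified or estimated nonparametrically.

We give an answer for weighted *geometric* means. More generally, we take

$$f_{jr}(x_j\mid\lambda)=g_{jr}(x_j)\exp\{\lambda^{\top}T_{jr}(x_j)-\kappa_{jr}(\lambda)\},\qquad\lambda\in\mathbb R^d,\tag{1.2}$$

where $\kappa_{jr}$ is the normalizing term. The functions $g_{jr}$ and $T_{jr}$ and the distribution $\phi_r$ are unknown and specific to the class. This covers Normal-error random effects models with unknown transformations, shared frailty models with unknown hazards, and factor models, each with an unspecified effect distribution.

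Our main result is that three tests identify any number of such classes, together with their internal structure. It needs continuously distributed effects and statistics, and an irreducibility condition on pairs of tests. We also show that two tests are not enough. For smooth models with scalar effects, under further conditions given in Section 4.3, we attain the rates that Hall and Zhou obtained without random effects.

The mechanism is most easily described for $d=1$. Fix the third test result. Class $r$ then contributes a fixed weight times a function of $T_{1r}(x_1)+T_{2r}(x_2)$, and different classes have different level curves. Functions of this kind satisfy only finitely many independent linear relations. As the third result varies, however, a continuous random effect sweeps out an infinite-dimensional space. A class can therefore be cancelled only by a class with the same level curves.

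Section 2 gives the assumptions and the estimator, and Section 3 gives examples. Results are stated in Section 4 and proved in Section 5.

For conditionally independent tests, the theory was extended to many classes by Allman, Matias and Rhodes (2009) and Bonhomme, Jochmans and Robin (2016). Those results concern finitely many latent states. The operator method of Hu and Schennach (2008) allows a continuous latent variable, but assumes injectivity over the whole latent space. That assumption can fail here; see Section 3. Cui and Xu (2026) give nonidentifiability results for binary responses with a flexible latent distribution.

Within-class dependence with nonparametric margins was modelled by Zhu and Hunter (2019), using linear transformations, and by Levine and Mazo (2022), using copulas. Both papers concentrate on algorithms. Liu (2026) proves identifiability for mixtures of several parametric copula families.

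The form (1.2) comes from the sufficiency principle of Bartholomew (1984), and a related exponential-family model is studied in the preprint arXiv:2612.49199. Our concern is the separation of several such classes. Lemma 5.1 adapts the classical argument bounding the number of abelian relations of a web; see Pereira and Pirio (2015). The averaging in Section 5.3 is familiar from the regularity theory of functional equations [Járai (2005)]. Our estimator is a split-sample one-step estimator, as in Schick (1986).

## 2. Methodology and assumptions

**2.1. The model.** Let $X_j$ take values in a measurable space with a $\sigma$-finite measure $\mu_j$. Thus a single "test" may be a whole battery. Fix $d\ge1$. Call a measure on $\mathbb R^d$ *diffuse* if it has no atoms when $d=1$, or is absolutely continuous when $d\ge2$.

A *representation* of the density $f$ of $X=(X_1,\dots,X_k)$ is a formula

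$$f=f_0+\sum_{r=1}^m\pi_rf_r,\qquad\pi_r>0,\tag{2.1}$$

with the following properties.

- Each $f_r$, for $r\geq 1$, is given by (1.1) and (1.2), with $g_{jr}\ge0$ and $T_{jr}$ measurable and $\kappa_{jr}$ finite $\phi_r$-almost everywhere.
- Each $\phi_r$ is diffuse, and so is the distribution of each $T_{jr}(X_j)$ in class $r$.
- The term $f_0$ is a finite, possibly empty, sum of positive multiples of product densities. It represents classes without a random effect.

We shall work with

$$p_r(x)=\pi_rf_r(x)=\Big\{\prod_jg_{jr}(x_j)\Big\}M_r\{S_r(x)\},\tag{2.2}$$

where

$$S_r(x)=\sum_jT_{jr}(x_j),\qquad M_r(t)=\int e^{\lambda^\top t}\,\nu_r(d\lambda),\qquad\nu_r=\pi_r\,e^{-\sum_j\kappa_{jr}}\,\phi_r.$$

Conversely, any function of the form (2.2) with a finite, positive integral is a multiple of a density given by (1.1) and (1.2).

**2.2. Irreducibility.** In class $r$, the sufficient statistic provided by tests $i$ and $j$ is $T_{ir}+T_{jr}$. A representation is *irreducible* if, whenever $r\ne s$ and $i\ne j$, no relation

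$$T_{is}(x_i)+T_{js}(x_j)=A\{T_{ir}(x_i)+T_{jr}(x_j)\}+b,\tag{2.3}$$

with a constant matrix $A$ and vector $b$, holds on a subset of $\{g_{ir}g_{jr}g_{is}g_{js}>0\}$ of positive measure. The condition is vacuous when $m=1$.

Irreducibility excludes classes formed by cutting the range of a single random effect at a threshold. That exclusion is unavoidable, since the threshold has no influence on $f$.

**2.3. Estimation.** For estimation we take $d=1$, $f_0=0$ and $m$ known, and let $\mu_j$ be Lebesgue measure on $[0,1]$. A *smooth model* has

$$p_r=\exp\Big\{\sum_j\gamma_{jr}(x_j)+\psi_r(S_r)\Big\},\qquad\psi_r=\log M_r,$$

where $\gamma_{jr},T_{jr},\psi_r\in C^\infty[0,1]$ and $T_{jr}'>0$. We remove the redundancy in the parametrization by requiring

$$\gamma_{jr}(0)=T_{jr}(0)=0,\qquad\sum_j\gamma_{jr}(1)=0,\qquad\sum_jT_{jr}(1)=1.\tag{2.4}$$

Write $\theta=(\gamma_{jr},T_{jr},\psi_r)_{j,r}$. Let $\Theta$ be a known set of smooth models that is compact in the $C^\infty$ topology. Its members need not be irreducible.

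The derivative of $p_r$ at $\theta$, in a direction $v=(\alpha_{jr},\tau_{jr},\eta_r)_{j,r}$, is

$$\mathcal L_rv=p_r\Big\{\sum_j\alpha_{jr}(x_j)+\psi_r'(S_r)\sum_j\tau_{jr}(x_j)+\eta_r(S_r)\Big\}.\tag{2.5}$$

Put $\mathcal L=\sum_r\mathcal L_r$.

Split a random sample of size $n$ into halves. Choose $\tilde\theta\in\Theta$, measurably, to minimize the $L^2$ distance between the model distribution function and the empirical distribution function of the first half. Write $\tilde p_r$ and $\tilde f$ for the corresponding functions.

For a bounded function $h$, let $\omega_{rh}$ be the function of least $L^2$ norm such that, at $\theta=\tilde\theta$,

$$\int\omega_{rh}\,\mathcal Lv=\int h\,\mathcal L_rv\qquad\text{for all smooth }v.\tag{2.6}$$

Take $\omega_{rh}=0$ if there is no solution. Writing $\mathbb P_n$ for the average over the second half, we estimate $\int hp_r$ by

$$\widehat P_r(h)=\int h\tilde p_r+\mathbb P_n\omega_{rh}-\int\omega_{rh}\tilde f.\tag{2.7}$$

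Put $\hat\pi_r=\widehat P_r(1)$. Estimate each joint or marginal distribution function of class $r$ by $\widehat P_r(h)/\hat\pi_r$, with $h$ the appropriate indicator. Versions of $\omega_{rh}$ are taken to be jointly measurable in the observation and the argument of the distribution function. We do not address computation.

## 3. Examples

*Unknown transformations.* Suppose that in class $r$,
$$H_{jr}(X_j)=b_{jr}\Lambda+\varepsilon_j,$$
where the errors are independent standard Normal, $b_{jr}\ne0$, and $H_{jr}$ is an unknown increasing bijection of $\mathbb R$. Then (1.2) holds with $T_{jr}=b_{jr}H_{jr}$. Dichotomizing the results and taking $\Lambda$ Normal gives the model of Qu, Tan and Kutner (1996).

When the $H_{jr}$ are translations, irreducibility means that, for $r\ne s$, the ratios $b_{js}/b_{jr}$ differ from test to test. In that case each test has the same Normal location family in every class. If $\Lambda$ has full support, the map from $(r,\lambda)$ to the distribution of $X_j$ is not even one-to-one.

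*Shared frailty.* If $X_j$ has conditional survival function $\exp\{-\lambda H_{jr}(x_j)\}$, with $H_{jr}$ a continuous cumulative hazard, then $T_{jr}=-H_{jr}$. Each class has its own unknown margins and its own unknown atomless frailty distribution.

*Factor models.* Let $X_j=a_{jr}+B_{jr}\Lambda+\varepsilon_{jr}$ be a vector, where $B_{jr}$ has rank $d$ and the errors are independent $N(0,\Sigma_{jr})$. Then $T_{jr}(x_j)=B_{jr}^\top\Sigma_{jr}^{-1}x_j$. The factors may have any density.

## 4. Theoretical properties

**4.1. Identifiability.** Quantities belonging to a second representation are marked by an asterisk.

**Theorem 4.1.** *Let $k\ge3$, and suppose $f$ has two irreducible representations (2.1), with the same $d$. Then $m=m^*$ and $f_0=f_0^*$. After relabelling, $\pi_r=\pi_r^*$ and $f_r=f_r^*$ for every $r$. Moreover, there are invertible affine maps $L_r$ of $\mathbb R^d$ such that $L_r$ carries $\phi_r^*$ to $\phi_r$ and*
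$$f_{jr}^*(\cdot\mid\lambda)=f_{jr}(\cdot\mid L_r\lambda)\qquad\text{for all }j\text{ and }\phi_r^*\text{-almost all }\lambda.$$

*If all the $g_{jr}$ in the first representation are positive, irreducibility of the second may be replaced by the condition $m^*\le m$.*

Thus the classes with random effects are separated from each other and from those without. Any further decomposition of $f_0$ is the problem treated by Hall and Zhou (2003) and Allman, Matias and Rhodes (2009).

Hall and Zhou single out the case of a healthy class with independent results and a diseased class with a random effect. Here $m=1$ and $f_0$ has one term. Within (2.1), that model is identifiable from three tests with no irreducibility condition.

**4.2. Nonidentifiability.** The number of tests cannot be reduced.

**Theorem 4.2.** *For $k=2$ and $d=1$, there is a positive analytic density on a rectangle that has two irreducible representations, each with $m=2$ and $f_0=0$, whose mixing proportions differ.*

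To construct it, take $(x,y)\in[3,4]\times[1,2]$ and put
$$K_0=\frac1{(x-y)^2},\qquad K_c=\frac{c/y^2}{(x+c/y)^2},\quad c=1,2.$$
The identity $(xy+c)^2+c(x-y)^2=(x^2+c)(y^2+c)$ gives
$$K_0+K_c=\frac{(1+c/x^2)(1+c/y^2)}{\{(x-c/x)-(y-c/y)\}^2}.$$
Since $t^{-2}=\int_0^\infty\lambda e^{-\lambda t}\,d\lambda$ for $t>0$, both $K_c$ and $K_0+K_c$ have the form (2.2). After normalization,
$$(K_0+K_1)+K_2=(K_0+K_2)+K_1$$
provides two representations. Both are irreducible, because the statistics are analytic and $x-c/x$ is not affine. Finally, $K_1<K_2$ on the rectangle, so $\int K_1$ is smaller than both class masses on the left. This proves Theorem 4.2.

Nor can irreducibility or diffuseness simply be omitted from Theorem 4.1.

- If two terms (2.2) differ only in $(g_{1r},T_{1r})$, these pairs can be exchanged on any set of values of $x_1$ without changing the sum.
- If every $T_{jr}$ takes two values, $f$ depends on $\phi_r$ through finitely many moments, as in the example of Hall and Zhou.
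- If the effects have atoms at which two classes give the same product distribution, mass can be moved between those classes.

**4.3. Properties of the estimators.** We impose three conditions on the true smooth model.

- **(C1)** At each of the corners $(0,\dots,0)$ and $(1,\dots,1)$, no two of the gradients $\nabla S_r$ are parallel.
- **(C2)** For each $j$ and each fixed $x_j\in[0,1]$, the $2m$ functions $p_r$ and $\partial p_r/\partial x_j$ of the other variables are linearly independent.
- **(C3)** If $\sum_rp_r\,\eta_r(S_r)=0$ in the open cube, with each $\eta_r$ smooth on $(0,1)$, then every $\eta_r=0$.

For two classes these simplify. Condition (C3) then says just that the two exponential families of product distributions have no common member, and (C2) is automatic when $k\ge4$. The Appendix proves this, and gives models satisfying all the conditions for every $m$ and every $k\ge3$.

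**Theorem 4.3.** *Let $k\ge3$. Suppose the true model $\theta^0$ belongs to the compact set $\Theta$ of Section 2.3, is irreducible, and satisfies (C1)–(C3). Then, for a suitable labelling of the estimated classes,*
$$\hat\pi_r-\pi_r=O_p(n^{-1/2}),\qquad\int(\widehat G-G)^2=O_p(n^{-1}),$$
*where $G$ is the joint distribution function of any class, or any of its marginals, and the integral is over the corresponding unit cube.*

No rate is claimed for $\phi_r$, whose recovery involves inverting a Laplace transform.

## 5. Technical arguments

**5.1. Two local lemmas.** Let $M$ be the Laplace transform of a nonzero diffuse measure $\nu$, considered on the interior of its domain. There it is analytic, and for a polynomial $Q$ the function $Q(\partial)M$ is the transform of $Q\nu$. The zero set of a nonzero polynomial is $\nu$-null. By uniqueness of Laplace transforms,

$$Q(\partial)M\text{ vanishes on a nonempty open set only if }Q=0.\tag{5.1}$$

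Call a family of smooth functions *thin* at a point if their Taylor polynomials of degree $\ell$ there span a space of dimension $O(\ell^{d-1})$ as $\ell\to\infty$. Thinness is preserved by differentiation, by multiplication by a fixed smooth function, and by composition with a fixed smooth change of argument.

By (5.1), as $t$ ranges over an open set, the Taylor polynomials of the translates $M(\cdot+t)$ span all polynomials of degree at most $\ell$. That space has dimension $\binom{\ell+d}{d}$, so the translates are not thin.

**Lemma 5.1.** *Let $u_1,\dots,u_q$ be smooth submersions from an open set $\Omega\subset\mathbb R^p$ to $\mathbb R^d$, such that the spaces $\ker du_a$ are distinct at every point. Let $\mathcal E_a$ consist of the functions $\sum_iw_{ai}\,h_i(u_a)$, where the finitely many smooth weights $w_{ai}$ are fixed and the $h_i$ are arbitrary smooth functions. Let $W$ be a finite-dimensional space of smooth functions.*

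*Consider all tuples $(F_1,\dots,F_q)$ with $F_a\in\mathcal E_a$ and $\sum_aF_a\in W$. At each point of a dense open subset of $\Omega$, their entries form a thin family.*

*Proof.* The tuples with sum zero have finite codimension, so we may take $W=0$, and then $q\ge2$.

Inside any open subset of $\Omega$, choose smooth vector fields $D_{al}$ forming a local basis of $\ker du_a$. Let $D$ be one of them, and let $w$ be the vector $(w_{ai})_i$. Let $N$ be the largest integer such that $w,Dw,\dots,D^{N-1}w$ are independent at some point. Near that point, $D^Nw$ is a smooth linear combination of these vectors. Since $Du_a=0$, an operator of the form "$D^N$ plus lower-order terms" annihilates all of $\mathcal E_a$ there.

Shrinking the open set finitely many times gives such an operator for every $D_{al}$. Applying further powers of $D_{al}$, we may use a common $N$. Fix a point $y_0$ in the resulting open set, and put $v_{al}=D_{al}(y_0)$.

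Suppose a tuple has no Taylor terms of degree less than $i$ at $y_0$. Its homogeneous terms $P_a$ of degree $i$ satisfy
$$\sum_aP_a=0,\qquad\partial_{v_{al}}^NP_a=0.$$
Fix $a$. For each $b\ne a$, choose one of the $v_{bl}$, say $v_b$, outside $\ker du_a(y_0)$. Since $P_a=-\sum_{b\ne a}P_b$, it is also annihilated by $\prod_{b\ne a}\partial_{v_b}^N$.

This operator and the $\partial_{v_{al}}^N$ generate a homogeneous ideal $I_a$ of constant-coefficient operators. Its complex zero set is a finite union of subspaces of dimension $d-1$. The homogeneous polynomials of degree $i$ annihilated by $I_a$ have the same dimension as the degree-$i$ part of the quotient by $I_a$. By the theorem on the Hilbert polynomial, these dimensions sum over $i\le\ell$ to $O(\ell^{d-1})$. Summing over $a$, and filtering the tuples by order of vanishing, proves the lemma. ∎

For the next lemma, let $N_1,N_2,N_3$ be open balls in Euclidean spaces. A *term* is a function
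$$p=g_1g_2g_3\,M(T_1+T_2+T_3)$$
on their product. Here $g_j>0$ and $T_j$ are analytic on $N_j$, each $dT_j$ has rank $d$ somewhere, and the argument of $M$ stays in the interior of its domain. Put $u=T_1+T_2$. Two terms are *equivalent* if their functions $u$ are related by an invertible affine map.

**Lemma 5.2.** *Suppose a finite sum of terms, with signs $\pm$, equals a finite sum of products of analytic functions of the separate variables.*

*(a) Every term is equivalent to another term of the sum.*

*(b) If an equivalence class consists of two terms $p$ and $p^*$ with opposite signs, then $p=p^*$. Moreover,*

$$T_j^*=A(T_j+b_j),\qquad g_j^*=g_j\exp(\beta_j+c^\top T_j),\qquad j=1,2,3,\tag{5.2}$$

*for an invertible matrix $A$ and constants $b_j$, $\beta_j$ and $c$.*

*Proof.* By analyticity we may shrink the balls freely, so assume all the $T_j$ are submersions.

If $\Psi(u)$ is the sum of a function of $x_1$ and a function of $x_2$, differentiating once in each variable shows that $\Psi$ is affine. Now if $\ker du=\ker du^*$ on an open set, then $u^*=\Psi(u)$ locally, and so the two terms are equivalent. We may therefore assume that inequivalent terms have distinct kernels everywhere.

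Apply Lemma 5.1 on $N_1\times N_2$, with one $u_a$ for each equivalence class and with weights $w=g_1g_2$. The signed sum over any one equivalence class, regarded as a family indexed by $z=x_3$, is thin on a dense open set. For a single term, dividing by $w$ and composing with a local right inverse of $u$ would show that the translates of $M$ are thin. This proves (a).

In (b), the family $p-p^*$ is thin. Let $D$ be any vector field with $Du=0$. Then
$$D\{(p-p^*)/w^*\}=D(w/w^*)\,g_3(z)\,M\{u+T_3(z)\}$$
is thin, which forces $D(w/w^*)=0$. Hence $\log(w^*/w)$ is locally a function of $u$, and so is affine in $u$. This gives (5.2) for $j=1,2$.

Put $\bar M(t)=e^{c^\top t}M^*(At)$, which is again the transform of a diffuse measure. Move the origin of $u$ to the image of a point of thinness. We can then write
$$p-p^*=w\,g_3(z)H_z(u),\qquad H_z(u)=M\{u+t(z)\}-e^{\beta(z)}\bar M\{u+\bar t(z)\}.$$
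Up to additive constants, $t=T_3$, $\bar t=A^{-1}T_3^*$ and $\beta=\log(g_3^*/g_3)-c^\top\bar t$. The family $H_z$ is thin at $0$.

Consider the requirements
$$\partial^\alpha Q(\partial)H_z(0)=0\qquad\text{for all }z\text{ and }|\alpha|\le d+1.$$
They impose only $O(\ell^{d-1})$ linear conditions on polynomials $Q$ of degree at most $\ell$, so some $Q\ne0$ satisfies them. With $h=Q(\partial)M$ and $\bar h=Q(\partial)\bar M$, we have

$$\partial^\alpha h\{t(z)\}=e^{\beta(z)}\,\partial^\alpha\bar h\{\bar t(z)\},\qquad|\alpha|\le d+1.\tag{5.3}$$

Differentiate in $z$, and use (5.3) again to eliminate $h$. This yields

$$\partial^\alpha\bar h(\bar t)\,d\beta+\sum_{l=1}^d\partial^\alpha\partial_l\bar h(\bar t)\,d(\bar t_l-t_l)=0,\qquad|\alpha|\le d.\tag{5.4}$$

By (5.1), the $d+1$ entries of $(\bar h,\partial_1\bar h,\dots,\partial_d\bar h)$ are linearly independent on every open set. Hence the derivatives of this vector of order at most $d$ span $\mathbb R^{d+1}$ on a dense set. This is the generalized Wronskian criterion; see Bostan and Dumas (2010). Since $\bar t$ is a submersion, (5.4) shows that $\beta$ and $\bar t-t$ are constant. This is (5.2) for $j=3$.

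Write $b=\bar t-t$. By (5.3), $Q(\partial)$ annihilates $M(\cdot)-e^\beta\bar M(\cdot+b)$ on an open set. The two underlying measures therefore agree off the zero set of $Q$. Both are diffuse, so they are equal. Hence $H_z=0$ and $p=p^*$. ∎

**5.2. Proof of Theorem 4.1.** Merge $X_3,\dots,X_k$ into one test. By Fubini's theorem this preserves diffuseness and irreducibility, and conclusions for the merged test pass to its marginals. So assume $k=3$.

*Reduction to analytic functions.* Let $\xi_j(x_j)$ be the vector listing the values at $x_j$ of all the $g_{jr}$, all the $T_{jr}$ and all the $j$th factors in $f_0$, from both representations.

Call a set $B$ of positive $\mu_j$-measure a *piece* if $\xi_j(B)$ lies in a connected real-analytic submanifold $V$, while every analytic submanifold of smaller dimension has a null preimage in $B$. Every set of positive measure contains a piece: choose $V$ of least dimension among those whose preimage meets the set in positive measure. By exhaustion, the $j$th sample space is a countable disjoint union of pieces, up to a null set.

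By the implicit function theorem, applied to derivatives, the zeros of a nonzero analytic function on a connected manifold lie in countably many submanifolds of smaller dimension. This gives the following property.

**(P)** If an analytic function on a connected open subset of $V$ vanishes at $\xi_j(x_j)$ for a set of $x_j\in B$ of positive measure, then it vanishes identically.

Regard $g_{jr}$ and $T_{jr}$ as coordinate functions on $V$, and hence as analytic. By (P), either $g_{jr}\equiv0$ on $V$ or $g_{jr}>0$ almost everywhere on $B$. In the latter case call class $r$ *active* on $B$. Then $dT_{jr}$ has rank $d$ on a dense open subset of $V$. Otherwise its image would be a point if $d=1$, and Lebesgue-null by Sard's theorem in general, contrary to diffuseness.

Fix a *cell* $B_1\times B_2\times B_3$ of pieces, with manifolds $V_1,V_2,V_3$. Only classes active on all three pieces contribute to it. For these, $M_r(S_r)$ is finite almost everywhere. The domain of $M_r$ is convex and $S_r$ has a diffuse distribution, so $S_r$ lies almost everywhere in the interior of that domain.

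Thus, for almost every $x$ in the cell, the points $\xi_j(x_j)$ have coordinate balls $N_j\subset V_j$ with two properties. Their preimages in $B_j$ have positive measure, and every active $p_r$ or $p_r^*$ is a term on $N_1\times N_2\times N_3$. The difference of the two representations is analytic on this product and vanishes almost everywhere for the image measure. Applying (P) to one variable at a time shows that it vanishes identically. So Lemma 5.2 applies, with any pair of tests in the role of the first two.

*Matching within a cell.* An affine relation on $N_i\times N_j$ extends to $V_i\times V_j$, and so holds on $B_i\times B_j$. Hence two active classes of an irreducible representation are inequivalent for every pair of tests.

The same is true of the second representation under the alternative hypothesis of the theorem. In that case all $m$ unstarred classes are active in every cell. By Lemma 5.2(a), for each pair of tests, each of them is equivalent to a starred class. These starred classes are mutually inequivalent, and there are at most $m$ starred classes. So there are exactly $m$, all active and mutually inequivalent.

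In either case, Lemma 5.2 matches each active class $r$ with a unique starred *partner*. The two terms agree almost everywhere on the cell, and (5.2) holds throughout each $V_j$.

*Matching across cells.* By (5.2), the partner is equivalent to class $r$ for all three pairs of tests. It is therefore determined by any two of $B_1,B_2,B_3$. The cells on which class $r$ is active form a product collection, in which we can pass between any two cells by changing one piece at a time. So the partner does not depend on the cell.

The same argument applies with the representations interchanged. Thus the matching is a bijection, and partners are active on the same cells. After relabelling, $p_r=p_r^*$ almost everywhere. It follows that $\pi_r=\pi_r^*$, $f_r=f_r^*$ and $f_0=f_0^*$.

*The random effects.* Fix a class and drop its index. Since $T_j(V_j)$ has nonempty interior, (5.2) determines $A$, $c$, $b_j$ and $\beta_j$ from $B_j$ alone. Hence $A$ and $c$ are the same in all cells.

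Put $b=\sum_j b_j$ and $\beta=\sum_j\beta_j$. The equality $p=p^*$ gives
$$M(t)=e^{\beta+c^\top t}M^*\{A(t+b)\}$$
on an open set. So $\nu$ is the image of $e^{\beta+\lambda^\top Ab}\nu^*(d\lambda)$ under $L\lambda=A^\top\lambda+c$. As $\nu^*$ is diffuse, this determines $b$ and $\beta$. Changing one piece at a time shows that each $b_j$ and $\beta_j$ is constant too.

Thus (5.2) holds globally on the support of the class. It gives
$$f_j^*(\cdot\mid\lambda)=f_j(\cdot\mid L\lambda),\qquad\kappa_j^*(\lambda)=\kappa_j(L\lambda)+\beta_j+\lambda^\top Ab_j.$$
The relation between $\nu$ and $\nu^*$ now shows that $L$ carries $\phi^*$ to $\phi$. ∎

**5.3. A bound for the linearized model.** For any constants $a_j,b_j,c,c'$, the operator $\mathcal L_r$ annihilates

$$\alpha_{jr}=a_j+cT_{jr},\qquad\tau_{jr}=b_j+c'T_{jr},\qquad\eta_r(t)=-\sum_ja_j-ct-\psi_r'(t)\Big(\sum_jb_j+c't\Big).\tag{5.5}$$

Since $T_{1r}$ is strictly increasing, subtracting a unique such direction in each class turns any $v$ into a *centred* direction $\bar v$, meaning one for which
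$$\int\alpha_{jr}=\int\tau_{jr}=0,\qquad\int x\,\alpha_{1r}(x)\,dx=\int x\,\tau_{1r}(x)\,dx=0.$$

Put $J_\rho=[\rho,2\rho]\cup[1-2\rho,1-\rho]$ and
$$\|v\|=\sum_{j,r}\big(\|\alpha_{jr}\|_2+\|\tau_{jr}\|_2\big)+\sum_r\sup_{0<\rho\le1/4}\rho^{(k-1)/2}\|\eta_r\|_{L^2(J_\rho)}.$$
Under Lebesgue measure, $S_r$ has density at most $C\min(t,1-t)^{k-1}$. The Cauchy–Schwarz inequality, summed over dyadic $\rho$, therefore gives

$$\|\mathcal L_rv\|_1\le C\|v\|,\qquad\text{uniformly over }\Theta.\tag{5.6}$$

**Lemma 5.3.** *Under the conditions of Theorem 4.3, there is a constant $C$ such that $\|v\|\le C\|\mathcal Lv\|_2$ for all smooth centred $v$ and all $\theta$ in a neighbourhood of $\theta^0$ in $\Theta$.*

*Proof.* Otherwise there are models $\theta_n\to\theta^0$ and centred directions $v_n$, with $\|v_n\|=1$, such that

$$e_n=\mathcal Lv_n\to0\quad\text{in }L^2,\tag{5.7}$$

where $\mathcal L$ is evaluated at $\theta_n$.

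At $\theta^0$, the gradients of the functions $u_r=T_{1r}+T_{2r}$ are pairwise nonparallel on a dense open subset of the square. Indeed, if two were parallel on a rectangle, then $T_{1s}'/T_{1r}'=T_{2s}'/T_{2r}'$ would be constant there, giving (2.3).

*Step 1: local convergence.* Fix $r$ and $t_0\in(0,1)$. Since $k\ge3$, the part of $\{S_r=t_0\}$ in the open cube projects onto an open set of values of $(x_1,x_2)$. It therefore contains a point where $\nabla S_r$ is parallel to no other $\nabla S_s$. Also, $\nabla S_r$ is never parallel to a coordinate axis.

Multiply $e_n=\mathcal Lv_n$ by a smooth nonnegative bump supported near that point, and integrate over the level sets $S_r=t$ of $\theta_n$. For $t$ near $t_0$ there are three kinds of contribution.

- The term in $\eta_r$ becomes $\eta_r(t)$ times a smooth function bounded away from zero.
- The contribution of $e_n$ tends to zero in $L^2$.
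- Every other term has the form $\int K_n(t,t')\zeta(t')\,dt'$, where $\zeta$ is a component of $v_n$. To see this, use $S_r$ and the argument of $\zeta$ as two local coordinates.

The kernels $K_n$ are bounded in every $C^K$, and are supported in $t'$ within a fixed compact subset of $(0,1)$. Hence, near $t_0$, the component $\eta_r$ of $v_n$ is the sum of a sequence tending to zero in $L^2$ and a sequence bounded in every $C^K$.

The same holds for $\alpha_{jr}$ and $\tau_{jr}$ near any $x_j\in[0,1]$. By (C2), the functions $p_r$ and $p_r\psi_r'(S_r)$ are independent on that slice. Choose $2m$ smooth functions of the other variables, with compact support in the open slice, whose integrals against them form an invertible matrix. Integrate (5.7) against these functions and invert the matrix. The remaining terms again have smooth kernels.

By the Arzelà–Ascoli theorem, a subsequence of $v_n$ converges to a smooth centred limit $v$. The convergence is in $L^2[0,1]$ for $\alpha_{jr}$ and $\tau_{jr}$, and locally in $L^2(0,1)$ for $\eta_r$. At $\theta^0$ we have $\mathcal Lv=0$ in the open cube.

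*Step 2: the limit is zero.* Regard $\mathcal L_rv$ as a family of functions of $(x_1,x_2)$, indexed by the other variables. Put
$$a_r=\alpha_{1r}+\alpha_{2r},\qquad b_r=\tau_{1r}+\tau_{2r},\qquad w_r=e^{\gamma_{1r}+\gamma_{2r}}.$$
Lemma 5.1, with weights $w_r$, $w_ra_r$ and $w_rb_r$, shows that each family is thin on a dense open set.

Divide by $w_r$ and apply $D=\partial_1/T_{1r}'-\partial_2/T_{2r}'$, which annihilates $u_r$. It follows that
$$(Da_r)\,M_r(u_r+t)+(Db_r)\,M_r'(u_r+t)$$
is thin as $t$ ranges over an interval.

Restrict to a curve through a point of thinness, parametrized by $u=u_r$, and move the origin of $u$ to that point. Denote the two coefficients by $a(u)$ and $b(u)$. The translates of $M_r$ span all Taylor polynomials, so the functions
$$a(u)u^i+i\,b(u)u^{i-1},\qquad i\ge1,$$
form a thin family. If $(a(0),b(0))\ne(0,0)$, they have infinitely many different orders of vanishing, which is impossible for a thin family when $d=1$.

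Hence $Da_r=Db_r=0$ on a dense set, and so everywhere. The same holds for every pair of tests. Thus $\alpha_{jr}'/T_{jr}'$ and $\tau_{jr}'/T_{jr}'$ are constants that do not depend on $j$. Centring forces $\alpha_{jr}=\tau_{jr}=0$, and (C3) then gives $\eta_r=0$.

*Step 3: the corners.* Write $\eta_{rn}$ for the component $\eta_r$ of $v_n$. Since $\|v_n\|=1$, Steps 1 and 2 show that the norm concentrates at an endpoint, say $0$. Along a subsequence there are $\rho_n\to0$ such that the functions
$$\zeta_{rn}(t)=\rho_n^{k/2}\,\eta_{rn}(\rho_nt)$$
satisfy

$$\sum_r\|\zeta_{rn}\|_{L^2[1,2]}\ge c>0,\qquad\|\zeta_{rn}\|_{L^2[R,2R]}\le R^{-(k-1)/2}\quad\text{if }R\rho_n\le\tfrac14.\tag{5.8}$$

The terms in $\alpha_{jr}$ and $\tau_{jr}$ tend to zero in $L^2$, and may be absorbed into $e_n$. Rescaling (5.7), with $p_r$ and $S_r$ evaluated at $\theta_n$, gives
$$\sum_rp_r(\rho_nx)\,\zeta_{rn}\{S_r(\rho_nx)/\rho_n\}\to0$$
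in $L^2$ on bounded subsets of the positive orthant.

The arguments of the $\zeta_{rn}$ converge smoothly to linear forms $\ell_r(x)$, no two of which are proportional, by (C1). The averaging of Step 1 applies again. It gives local $L^2$ convergence along a subsequence to smooth functions $\zeta_r$ on $(0,\infty)$, not all zero, with
$$\sum_rp_r(0)\,\zeta_r\{\ell_r(x)\}=0.$$

Fix $r$. For each $s\ne r$, differentiate in a direction that annihilates $\ell_s$ but not $\ell_r$. This shows that $\zeta_r$ is a polynomial. The bound (5.8), as $R\to\infty$, then forces $\zeta_r=0$ for every $r$, a contradiction. ∎

**5.4. Proof of Theorem 4.3.** Let $F$ and $\tilde F$ be the distribution functions of $\theta^0$ and $\tilde\theta$. The definition of $\tilde\theta$ gives $\|\tilde F-F\|_2=O_p(n^{-1/2})$.

By the last part of Theorem 4.1 and the normalization (2.4), every member of $\Theta$ with distribution function $F$ is a relabelling of $\theta^0$. Compactness implies that, after relabelling, $\tilde\theta\to\theta^0$ in probability. Since all derivatives are bounded over $\Theta$, Sobolev interpolation also gives

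$$\|\tilde f-f\|_2\le C\|\tilde F-F\|_2^{3/4}=O_p(n^{-3/8}).\tag{5.9}$$

From now on, work on the event that Lemma 5.3 applies at $\tilde\theta$, and evaluate all operators there. Put $v=\theta^0-\tilde\theta$. Taylor's formula gives

$$\|p_r-\tilde p_r-\mathcal L_rv\|_\infty\le C\|v\|_{C^1}^2.\tag{5.10}$$

The centred direction $\bar v$ is bounded in every $C^K$. Both models satisfy (2.4), so the constants in (5.5) can be read off from the endpoint values of $\bar v$. Hence $\|v\|_{C^1}\le C\|\bar v\|_{C^1}$.

Every point of $[0,1]$ is within distance $\rho$ of an interval of length $\rho$ contained in $[\rho,1-\rho]$. On that interval each component of $\bar v$ has $L^2$ norm at most $C\rho^{-(k-1)/2}\|\bar v\|$. Taylor expansion and the equivalence of norms on polynomials of fixed degree give, for every $K$,
$$\|\bar v\|_{C^1}\le C_K\big(\rho^{-1-k/2}\|\bar v\|+\rho^K\big),\qquad0<\rho\le\tfrac14.$$
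Taking $\rho$ proportional to $\|\bar v\|^{1/(4+2k)}$ and $K=3+2k$ yields $\|v\|_{C^1}\le C\|\bar v\|^{3/4}$.

Since $\mathcal L\bar v=\mathcal Lv$, Lemma 5.3 and (5.10) now give
$$\|v\|_{C^1}\le C\big(\|\tilde f-f\|_2+\|v\|_{C^1}^2\big)^{3/4}.$$
As $v\to0$ in probability, the second term can be absorbed. By (5.9),

$$\|v\|_{C^1}=O_p(n^{-9/32})=o_p(n^{-1/4}).\tag{5.11}$$

Let $|h|\le1$. By (5.6) and Lemma 5.3, every smooth direction $v'$ satisfies
$$\Big|\int h\,\mathcal L_rv'\Big|\le C\|\bar v'\|\le C\|\mathcal Lv'\|_2.$$
The Riesz representation theorem shows that (2.6) has a solution, with $\|\omega_{rh}\|_2\le C$ uniformly in $h$. By (2.6), (2.7) and (5.10),
$$\widehat P_r(h)-\int hp_r=\mathbb P_n\omega_{rh}-\int\omega_{rh}f+O(\|v\|_{C^1}^2).$$

Conditional on the first half of the sample, the leading difference has mean zero and variance at most $C/n$, because $f$ is bounded. By (5.11), the conditional mean squared error of $\widehat P_r(h)$ is $O_p(n^{-1})$, uniformly over $|h|\le1$.

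Taking $h=1$ proves the assertion about $\hat\pi_r$. Taking $h$ to be an indicator, integrating over the argument of the distribution function, and using $\pi_r>0$ proves the assertion about $\widehat G$. ∎

## APPENDIX

**Nature of conditions (C2) and (C3).** Consider an irreducible smooth model with $m=2$ and $k\ge3$. Suppose that
$$p_1\eta_1(S_1)+p_2\eta_2(S_2)=0,$$
with $\eta_1,\eta_2$ not both zero. Where the terms are nonzero, put $h_r=\log|M_r\eta_r|$. Then $h_1(S_1)-h_2(S_2)$ is a sum of functions of the separate variables. With $\varrho_j=T_{j2}'/T_{j1}'$, mixed differentiation gives
$$h_1''(S_1)=h_2''(S_2)\,\varrho_i(x_i)\,\varrho_j(x_j),\qquad i\ne j.$$

If $h_2''\ne0$ somewhere, comparing the pairs $(1,3)$ and $(2,3)$ gives $\varrho_1(x_1)=\varrho_2(x_2)$ on an open set, contrary to irreducibility. So $h_1''=h_2''=0$. By continuity, each $M_r\eta_r$ is a nonzero multiple of an exponential $e^{\lambda_rt}$ throughout $(0,1)$. It follows that
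$$\prod_jf_{j1}(\cdot\mid\lambda_1)=\prod_jf_{j2}(\cdot\mid\lambda_2).$$
Conversely, this equality for any real $\lambda_1,\lambda_2$ violates (C3).

If $k\ge4$, the same argument applies on each slice where one variable is fixed. A failure of (C2) would make some $aM_r+bM_r'$ a nonzero exponential. That is impossible, because $(a+b\lambda)\nu_r$ has no atoms.

**Models with any number of classes.** For any $m$ and $k\ge3$, take
$$f_{jr}(x\mid\lambda)\propto\exp(rx^2+\lambda r^jx),\qquad0\le x\le1,$$
with each $\phi_r$ atomless and compactly supported. Irreducibility and (C1) are immediate.

A relation $\sum_re^{r|x|^2}E_r(x)=0$, with the $E_r$ entire of exponential type, forces every $E_r$ to vanish. Otherwise the nonzero $E_r$ of largest index would have Gaussian decay on a real line on which it is not identically zero, contradicting the Paley–Wiener theorem. This proves (C2).

For a relation as in (C3), Lemma 5.1 shows that, near each point of a dense subset of the cube, every $M_r\eta_r$ satisfies a nontrivial linear differential equation with constant coefficients. It is therefore locally an exponential polynomial, and the same argument shows that it vanishes. Continuity gives (C3).
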